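# An Exponential Lower Bound for All Feasible Active Set Strategies in Convex Quadratically Constrained Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex programming problems with a linear objective, $n$ variables and $O(n^3)$ quadratic constraints are constructed on which every feasible active set method, started at a given vertex, needs $2^{\Omega(n)}$ iterations to halve the optimality gap. The method may release any constraints whose first or second order multiplier estimates are not positive, and may move to any feasible point where the rest are still binding. More generally, for $13\le k<n$ there is such a problem on which any method whose successive feasible iterates share $k$ binding constraints needs $2^{\Omega(k)}$ iterations. The data have polynomial length, the binding gradients are everywhere independent, and the logarithmic barrier method needs only polynomially many Newton steps. Curved constraints are shown to be necessary. If the region is compact with independent binding gradients, $m_1$ of its $m$ constraints are quadratic and the rest linear, then for almost every objective some strategy finishes in $(2n+1)^{O(m_1+\log m)}$ iterations.

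## 1. Derivation of the Hard Problems

The problems considered here have the form

$$\text{minimize } f(z)=c^Tz\quad\text{over}\quad R=\{z\in E^n \mid g_i(z)\ge 0,\ i=1,\dots,m\},\tag{1.1}$$

with each $g_i$ a concave polynomial of degree at most two. Call (1.1) *regular* if $R$ is compact, some point satisfies every constraint strictly, and the gradients of the binding constraints are linearly independent at each feasible point. A *vertex* is a feasible point with $n$ binding constraints. An *edge* is a feasible arc along which the same $n-1$ constraints are binding. A feasible point is *stationary* if $c$ is a linear combination of the binding gradients.

The report [McCormick 1986] closes by comparing barrier methods, where every constraint affects each step, with "direct" methods, which work with the binding constraints. It leaves open which kind is superior, and suggests that better active set strategies might free direct methods from the combinatorics of moving between vertices. It is shown below that for (1.1) no strategy with feasible iterates can do this.

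Let the rows of $N$ be the binding gradients at $z$. The *first order estimate* of the multipliers is the vector $u$ minimizing $\|c-N^Tu\|$. With $H=-\sum u_i\nabla^2g_i$, the *second order estimate* is the vector $v$ in

$$H\,\Delta z+c=N^Tv,\qquad N\,\Delta z=0 .$$

At a vertex both equal the Lagrange multipliers.

An *active set iteration* computes either estimate and releases any subset of the constraints whose estimates are not positive. It then moves to any feasible point at which the other constraints binding at $z$ are still binding. A *strategy* is any way of making these choices. It may use all the data, the history, chance and unlimited computation. The move need not be continuous or decrease $f$. Gradient projection with exact restoration of the constraints [Rosen 1961] is of this type.

The traditional special case will be called an *elementary move*. It starts at a stationary point, releases one constraint with a negative multiplier, and follows a continuous feasible descent path to another stationary point. The other binding constraints stay binding, as does every constraint met on the way.

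Exponential examples are known for particular rules in linear programming [Klee and Minty 1972] and convex quadratic programming [De Loera, et al. 2020]. Superpolynomial bounds are known for classes of simplex rules [Black 2024], [Disser, et al. 2025]. Bounds valid for all rules were obtained in [Disser and Mosis 2025] and [Bach, et al. 2025]. Those two papers have linear constraints and change one constraint at a time, and their problems are not convex: the second maximizes a convex function. The problems below are convex, and the bound holds even if all but a small fraction of the binding constraints are released at each iteration, whatever their multipliers.

The construction starts from a rapidly winding curve. Fix $r\ge1$, put $d=2r+1$, and for $x\in E^d$ define the $2r$ concave functions

$$\begin{aligned}
q_2&=1-x_1^2-x_2^2,\\
q_{2i+1}&=x_{2i+1}+1-2x_{2i-1}^2,\qquad q_{2i+2}=x_{2i+2}+1-(x_{2i-1}+x_{2i})^2\qquad(1\le i<r),\\
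q_d&=x_d-(x_1^2+\dots+x_{2r}^2).
\end{aligned}$$

Let $Q$ be their sum. Their common zeros form the curve $\xi(\theta)$ given by

$$\xi_{2i+1}=\cos 2^i\theta,\quad \xi_{2i+2}=\sin 2^i\theta\quad(0\le i<r),\qquad \xi_d=r .$$

Angle doubling of this kind underlies Nesterov's nonconvex Chebyshev–Rosenbrock function (see [Jarre 2013]).

Now add variables $y_1,\dots,y_p$, so that $z=(x,y)$ and $n=d+p$. For each $j$ take a finite family of affine functions $\ell_{js}$ of $x_1,\dots,x_{2r}$. Differentiation along the curve acts linearly on these coordinates, so there is a linear function $\ell'_{js}$ of them with

$$\ell'_{js}(\xi(\theta))=\frac{d}{d\theta}\ell_{js}(\xi(\theta)).$$

For a small $\delta>0$ and offsets $\beta_{js}\in[0,1/4]$, set

$$e_{js}=y_j-\ell_{js}(x)-\beta_{js},\qquad D_{js}=1+\delta\,[\ell'_{js}(x)-y_j],\qquad g_{js}=e_{js}D_{js}+\delta^{-2}Q .\tag{1.2}$$

The term $\delta^{-2}Q$ makes $g_{js}$ concave and keeps it from binding far from the curve. The factor $D_{js}$ does not change where $g_{js}$ vanishes over the curve. Its purpose is to control the signs of the multipliers.

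With $\gamma=\delta^{d+3}$, the problem is

$$\begin{aligned}
\text{minimize}\quad &-x_1-x_2+\sum_{i=3}^d\delta^ix_i+\gamma\sum_{j=1}^p y_j\\
\text{subject to}\quad &q_i\ge0\ \ (2\le i\le d),\qquad g_{js}\ge0\ \ (\text{all } j,s),\\
&3x_1+4x_2\ge0,\qquad 3x_1-4x_2\ge0,\qquad Z-\|z\|^2-\beta_0\ge0 .
\end{aligned}\tag{1.3}$$

Here $\beta_0\in[0,1/4]$ is one more offset. Let $\alpha=\arcsin(3/5)$, and let $\Gamma$ be the path

$$z(\theta)=(\xi(\theta),y(\theta)),\qquad y_j(\theta)=\max_s\,[\ell_{js}(\xi(\theta))+\beta_{js}],\qquad -\alpha\le\theta\le\alpha .$$

Its ends are $z^0=z(-\alpha)$ and $z^*=z(\alpha)$. The number $Z$ is the least integer with $\|z\|^2\le Z-2$ on $\Gamma$ for every choice of the offsets.

The first order estimate depends on the units of the variables. The problem is understood to be given to the method in the variables $|c_l|z_l$, in which every cost coefficient is $\pm1$. All calculations below use the unscaled variables.

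### Example

Take $p=1$ and the two functions $\ell_{1,\pm}=\pm x_{2r-1}$. Then $n=2r+2$ and $m=n+3$. The two constraints $g_{1,\pm}$ exchange places on $\Gamma$ whenever $\cos 2^{r-1}\theta$ crosses a fixed level in $[-1/8,1/8]$. Since $\alpha>\pi/5$, this happens more than $2^r/5-2$ times.

## 2. Slow Convergence to the Solution of the Convex Programming Problem

Three assumptions on (1.3) are used.

**Assumption 1.** The $\ell_{js}$ have integer coefficients. These coefficients and $m$ are bounded in magnitude by a fixed polynomial in $n$.

**Assumption 2.** If $s\ne t$, $|\theta|\le\alpha$, and $\ell_{js}+\beta_{js}=\ell_{jt}+\beta_{jt}$ at $\xi(\theta)$, then $|\ell'_{js}-\ell'_{jt}|>\rho$ there, where $\rho=1/(32m^2)$.

**Assumption 3.** The binding gradients are linearly independent at every feasible point.

Lemma 2 shows that the last two can be met by choosing the offsets.

The symbol $O^*(X)$ denotes a quantity of magnitude at most $2^{P(n)}X$. The polynomial $P$ does not depend on $\delta$, on the offsets, or on the point considered in the ball $\|z\|^2\le Z+1$. Only a fixed number of such estimates occur. Take $\delta=2^{-P_1(n)}$, where the polynomial $P_1$ is large enough for all of them. The offsets are chosen after $\delta$.

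In particular, $D_{js}=1+O^*(\delta)$ is positive throughout that ball.

**Lemma 1.** Under Assumption 1 the constraint functions of (1.3) are concave, and there is a point where all of them are at least $1/2$.

*Proof:* Only the concavity of $g_{js}$ is in question. Let $\ell^0$ be the linear part of $\ell_{js}$. The quadratic part of $e_{js}D_{js}$ is

$$\delta\,(y_j-\ell^0)(\ell'_{js}-y_j)\le\tfrac{\delta}{4}(\ell'_{js}-\ell^0)^2=O^*(\delta)\,(x_1^2+\dots+x_{2r}^2).$$

The quadratic part of $\delta^{-2}Q$ is at most $-\delta^{-2}(x_1^2+\dots+x_{2r}^2)$. The sum is therefore nonpositive.

For the second claim take $x_1=1/2$, $x_d=1$ and all other variables zero. Every $q_i$ is at least $1/2$, so $g_{js}\ge\delta^{-2}/2-O^*(1)$. The remaining three constraint functions exceed one. ∎

Two known facts are needed next.

(i) Let a set in $E^a$ be defined by $b$ polynomial equations and inequalities of degree at most three. Its projection on a coordinate subspace is a Boolean combination of sign conditions on polynomials whose number and degrees are at most $(3b)^{O(a^2)}$ [Renegar 1992].

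(ii) Let the variables of a nonzero polynomial of degree $b$ be drawn independently and uniformly from a set of $G$ numbers. The polynomial vanishes with probability at most $b/G$ [Schwartz 1980].

**Lemma 2.** Under Assumption 1 there are rational offsets, of length polynomial in $n$, for which Assumptions 2 and 3 hold.

*Proof:* Draw the offsets independently and uniformly from $\{i/(4G)\mid 0\le i<G\}$.

Fix $j,s,t$ and let $\psi(\theta)=(\ell_{js}-\ell_{jt})(\xi(\theta))$. The derivative $\psi'$ is a trigonometric polynomial with mean zero and degree at most $2^{r-1}$. So the part of $[-\alpha,\alpha]$ where $|\psi'|\le\rho$ consists of at most $2^{r+1}+1$ intervals. Their images under $\psi$ have total length less than $2\rho$. The probability that $\beta_{jt}-\beta_{js}$ lies in one of these images is at most $8\rho+(2^{r+1}+1)/G$. Hence Assumption 2 fails with probability at most

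$$1/4+m^2(2^{r+1}+1)/G .$$

For Assumption 3, consider first the constraints without offsets. For $i\ge3$, the function $q_i$ has coefficient one on $x_i$ and contains no later variable. The other three involve only $x_1,x_2$. At most two of these three vanish together, and their gradients are then independent. Thus every set $I$ of constraints without offsets has independent gradients on its zero set, which is a manifold $X_I$.

In the ball $\|z\|^2<Z+1$, each remaining constraint is a positive function times $F_i-\beta_i$, where $F_i$ is smooth and does not depend on the offsets. Indeed

$$F_0=Z-\|z\|^2,\qquad F_{js}=y_j-\ell_{js}+\delta^{-2}Q/D_{js}.$$

If the binding gradients are dependent at a feasible point, then for some $I$ and $J$ the vector $(\beta_i)_{i\in J}$ is a critical value of $(F_i)_{i\in J}$ on $X_I$. By Sard's theorem the offsets for which this occurs form a null set.

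That null set is the projection of the set in $(\beta,z,\lambda)$ defined by

$$0\le\beta_i\le\tfrac14,\qquad g_i\ge0,\qquad \lambda_ig_i=0,\qquad \sum\lambda_i\nabla g_i=0,\qquad \sum\lambda_i^2=1 .$$

Apply (i). A null set contains no open set, so it lies among the zeros of the product of the nonzero polynomials which describe it. This product has degree $2^{m^{O(1)}}$. By (ii), a power of two $G$ of polynomial length makes the total probability of failure less than one. ∎

From now on all three assumptions hold, so (1.3) is regular.

On $\Gamma$ one has $Q=0$ and $g_{js}=e_{js}D_{js}\ge0$. Hence $\Gamma$ is feasible. All the $q_i$, and at least one $g_{js}$ for each $j$, are binding on it. These are $n-1$ constraints. Conversely, a feasible point with such a set of binding constraints lies on $\Gamma$.

By Assumption 3 at most one further constraint binds at a point of $\Gamma$. At the two ends it is one of the linear constraints. Elsewhere it comes from a tie in one of the maxima defining $y(\theta)$. By Assumption 2 there are finitely many ties, and the maximizing index changes at each. Thus $\Gamma$ is a path of edges joined at vertices.

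On each closed edge let $T=dz/d\theta$. Then $T=O^*(1)$, $(T_1,T_2)=(-\sin\theta,\cos\theta)$, and

$$c^TT=\sin\theta-\cos\theta+O^*(\delta)\in[-3/2,\,-1/6].\tag{2.1}$$

For a constraint $g_{js}$ binding on $\Gamma$,

$$\nabla g_{js}=D_{js}\nabla e_{js}+\delta^{-2}\nabla Q .\tag{2.2}$$

**Lemma 3.** Consider a point of a closed edge of $\Gamma$, and a vector $h$ with

$$h_l=T_l+O^*(\delta)\quad(l=1,2),\qquad h_l=O^*(\delta c_l)\quad(3\le l\le n).\tag{2.3}$$

Then the equation

$$c=\sum u_i\nabla q_i+\sum u_{js}\nabla g_{js}+\tau h,$$

with sums over the $n-1$ constraints of the edge, has a unique solution. In it $\tau<0$ and

$$u_2=\tfrac12(\cos\theta+\sin\theta)+O^*(\delta),\qquad u_i=\delta^i(1+O^*(\delta))\ \ (i\ge3),\qquad u_{js}=\gamma(1+O^*(\delta)).\tag{2.4}$$

In particular $u_2\ge1/20$, and every component of $u$ is positive.

*Proof:* The $n-1$ gradients span the orthogonal complement of $T$, and $h^TT=1+O^*(\delta)$. So the solution is unique, and $\tau=c^TT/h^TT$ lies in $[-2,0)$. For $l\ge3$ the $l$th component of $c-\tau h$ is $c_l(1+O^*(\delta))$.

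By (2.2) the $y_j$ component of the equation is $u_{js}D_{js}=\gamma(1+O^*(\delta))$. The $g_{js}$ therefore contribute $O^*(\delta^{-2}\gamma)=O^*(\delta^{d+1})$ to each $x$ component. For $3\le l\le d$ the $x_l$ component reads

$$u_l+\sum_{i>l}u_i\,\partial q_i/\partial x_l=\delta^l(1+O^*(\delta)).$$

Downward induction on $l$ gives the stated value of $u_l$.

Finally, take the inner product of the first two components with $(\cos\theta,\sin\theta)$. The result is $-(\cos\theta+\sin\theta)=-2u_2+O^*(\delta)$, and $\cos\theta+\sin\theta\ge1/5$. ∎

**Corollary 1.** Between the vertices of $\Gamma$ both multiplier estimates are strictly positive. At $z^0$ the multiplier of $3x_1+4x_2\ge0$ is negative and all the others are positive. At $z^*$ all multipliers are positive.

*Proof:* Let $C=\operatorname{diag}(|c_l|)$. In the scaled variables the least squares residual $C^{-1}(c-N^Tu)$ is parallel to the scaled tangent $CT$. So the first order estimate corresponds to $h=C^2T$, which satisfies (2.3).

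In the second order system $\Delta z$ is a multiple of $T$, so that estimate corresponds to $h=HT/(2u_2)$. For $i\ge3$, the Hessian of $q_i$ involves only $x_1,\dots,x_{i-1}$. The Hessian of $g_{js}$ is $O^*(\delta^{-2})$ in the $x$ block, $O^*(\delta)$ in the row and column of $y_j$, and zero elsewhere. By (2.4) the components of $HT$ are therefore $2u_2T_l+O^*(\delta)$ for $l=1,2$, then $O^*(\delta^{l+1})$ for $3\le l\le d$, and $O^*(\delta\gamma)$ for each $y_j$. Again (2.3) holds.

At the ends of $\Gamma$ take $h=(T_1,T_2,0,\dots,0)^T$. This equals $\frac15\nabla(3x_1+4x_2)$ at $z^0$ and $-\frac15\nabla(3x_1-4x_2)$ at $z^*$. ∎

It remains to treat the intermediate vertices. A negative multiplier on some $q_i$ there would let a method leave the curve. The factors $D_{js}$ prevent this.

**Lemma 4.** At an intermediate vertex of $\Gamma$, let $g_{js}$ belong only to the incoming edge and $g_{jt}$ only to the outgoing edge. Then the multiplier of $g_{js}$ is negative, and all the others are positive.

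*Proof:* Denote the multipliers by $\lambda$, and let $\Lambda$ be the sum of those belonging to constraints of the form (1.2). For each such constraint put $\mu=\lambda D$, and for each $q_i$ put $\nu_i=\lambda_i+\delta^{-2}\Lambda$. By (2.2),

$$c=\sum\nu_i\nabla q_i+\sum\mu\,\nabla e .\tag{2.5}$$

The $y$ components show that $\mu_{js}+\mu_{jt}=\gamma$ and that every other $\mu$ equals $\gamma$.

Let $\sigma=\ell'_{jt}-\ell'_{js}$ at the vertex. Since $t$ overtakes $s$, Assumption 2 gives $\sigma>\rho$. Also $\sigma=O^*(1)$. The incoming tangent $T$ is orthogonal to every gradient in (2.5) except $\nabla e_{jt}$, and $T^T\nabla e_{jt}=-\sigma$. Hence

$$\mu_{jt}=-c^TT/\sigma>0 .$$

By (2.1), both $\mu_{jt}$ and its reciprocal are $O^*(1)$. Thus $\mu_{js}=\gamma-\mu_{jt}<0$. This settles the signs for the constraints (1.2).

Equation (2.5) now gives $\sum\nu_i\nabla q_i=O^*(1)$. On the curve the partial derivatives of the $q_i$ are at most 4 in magnitude. Back substitution, in the order used in Lemma 3, magnifies the right side by at most a constant times $5^d$. So every $\nu_i=O^*(1)$.

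Since $D_{jt}-D_{js}=\delta\sigma$,

$$\Lambda=\mu_{jt}\Big(\frac1{D_{jt}}-\frac1{D_{js}}\Big)+O^*(\gamma)=\frac{\delta\,c^TT}{D_{js}D_{jt}}+O^*(\gamma)\le-\frac{\delta}{7}.$$

Therefore $\lambda_i=\nu_i-\delta^{-2}\Lambda\ge 1/(7\delta)-O^*(1)>0$. ∎

**Theorem 1.** Under Assumptions 1–3, $z^*$ is the unique solution of (1.3), and $f(z^0)-f(z^*)>1$. Every active set iteration which begins on $\Gamma$ ends on $\Gamma$ and keeps at least $n-1$ constraints binding. An elementary move from a vertex of $\Gamma$ ends at the next vertex.

*Proof:* For feasible $z$,

$$f(z)-f(z^*)=\sum\lambda_i\nabla g_i(z^*)^T(z-z^*),$$

where the sum is over the $n$ constraints binding at $z^*$. The multipliers are positive, and by concavity each term is nonnegative. By independence all terms vanish only at $z=z^*$. The initial gap is $6/5+O^*(\delta)$.

By Corollary 1 and Lemma 4, an iteration from a point of $\Gamma$ must retain the $n-1$ constraints of the current or outgoing edge. At $z^*$ it must retain all $n$. The next point therefore lies on $\Gamma$. By (2.1) no point between vertices is stationary, so an elementary move stops exactly at the next vertex. ∎

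**Corollary 2.** For each $r\ge1$ there is a regular problem with $n=2r+2$ variables, $n+3$ constraints and data of polynomial length, on which every sequence of elementary moves from $z^0$ to the solution has more than $2^r/5-1$ moves.

*Proof:* Apply Lemma 2 and Theorem 1 to the Example. ∎

In the Example the same binding sets recur, so a method could jump ahead. To exclude jumps, the $\ell_{js}$ will be chosen so that any modest number of binding constraints determines the position on $\Gamma$. The following lemma is proved by the usual net argument.

**Lemma 5.** Let $p\ge4r$ and $B=\lceil180p^2/r\rceil$. There are integer vectors $w_1,\dots,w_p\in[-B,B]^{2r}$ such that for every $v$ with $\|v\|_\infty\ge1/2$, fewer than $4r$ indices $j$ satisfy $|w_j^Tv|\le3$.

*Proof:* Write $a=2r$. Let $\mathcal G$ be the set of vectors $\zeta$ with $\|\zeta\|_\infty=1$ whose entries are multiples of $1/(aB)$. It has at most $(3aB)^a$ members. Rounding the entries of $v/\|v\|_\infty$ toward zero gives a $\zeta\in\mathcal G$ for which $|w_j^Tv|\le3$ implies $|w_j^T\zeta|\le7$.

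Choose the entries of the $w_j$ independently and uniformly. Some entry of $\zeta$ is $\pm1$, so $|w_j^T\zeta|\le7$ has probability at most $15/(2B+1)\le8/B$. The probability that this occurs for some $\zeta$ and $2a$ indices $j$ is at most

$$(3aB)^a\binom{p}{2a}\Big(\frac8B\Big)^{2a}\le\Big(\frac{48\,\mathrm e^2p^2}{aB}\Big)^a<1 .\qquad∎$$

**Theorem 2.** Let $r\ge1$, $k=10r+3$ and $n>k$. There is a regular problem (1.1) with $n$ variables, $O(n^3)$ constraints and rational data of length polynomial in $n$, with the following properties.

(a) A path of edges joins a vertex $z^0$ to the unique solution $z^*$, and $f(z^0)-f(z^*)>1$.

(b) Every strategy started at $z^0$ stays on this path and keeps at least $n-1$ constraints binding in each iteration.

(c) Any two feasible points with $k$ binding constraints in common have objective values differing by at most $3\cdot2^{-r}$.

Consequently, any sequence of feasible points from $z^0$ whose successive members share $k$ binding constraints needs more than $2^r/6$ steps to halve the optimality gap. For $n\ge14$ and $r=\lfloor(n-4)/10\rfloor$, every strategy needs more than $2^{n/10}/15$ iterations to do so.

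*Proof:* Put $p=n-2r-1$, take the $w_j$ from Lemma 5, and let $M=2rB$. Write $U_j(x)=w_j^T(x_1,\dots,x_{2r})^T$ and define

$$\ell_{js}=2sU_j-s^2=U_j^2-(U_j-s)^2,\qquad s=-M,\dots,M .$$

Then $m=p(2M+1)+2r+3=O(n^3)$, and Assumption 1 holds. Choose the offsets by Lemma 2. Theorem 1 gives (a) and (b).

For (c), let $z$ be any feasible point at which some $g_{js}$ is binding. Then

$$\delta^{-2}Q=-e_{js}D_{js}=O^*(1).\tag{2.6}$$

The $q_i$ are nonnegative, so each is $O^*(\delta^2)$. Let $\theta$ be the polar angle of $(x_1,x_2)$. For $i\ge3$, the variable $x_i$ equals $q_i$ plus a quadratic function of earlier variables. The Lipschitz constants of these functions on the ball are polynomial in $n$. After at most $d$ substitutions,

$$x=\xi(\theta)+O^*(\delta^2),\qquad f(z)=-\cos\theta-\sin\theta+O^*(\delta).\tag{2.7}$$

It follows that $|U_j(x)|\le M$, so an integer $t$ nearest to $U_j(x)$ is an admissible index. From $g_{js}=0$, $g_{jt}\ge0$ and (2.6),

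$$e_{js}-e_{jt}\le\delta^{-2}Q\Big(\frac1{D_{jt}}-\frac1{D_{js}}\Big)=O^*(\delta).$$

Equivalently,

$$(U_j-s)^2\le(U_j-t)^2+\beta_{js}-\beta_{jt}+O^*(\delta)\le\tfrac12+O^*(\delta)<1 .\tag{2.8}$$

In particular, at most two constraints $g_{js}$ with a given $j$ are binding at $z$.

Now let $z$ and $\bar z$ have $10r+3$ binding constraints in common. Only $2r+3$ constraints are not of the form (1.2). So at least $8r$ of the common ones are of that form, and they involve at least $4r$ indices $j$. For each such $j$, (2.8) gives $|U_j(x)-U_j(\bar x)|<2$. By (2.7),

$$|U_j(\xi(\theta))-U_j(\xi(\bar\theta))|\le3 .$$

Lemma 5 now yields $\|\xi(\theta)-\xi(\bar\theta)\|_\infty<1/2$.

Let $\phi\in(-\pi,\pi]$ represent $\theta-\bar\theta$ modulo $2\pi$. For $0\le i<r$, the points of the unit circle at angles $2^i\theta$ and $2^i\bar\theta$ are less than one apart. So $2^i\phi$ is at distance less than $\pi/3$ from a multiple of $2\pi$. That multiple is zero for $i=0$. If it is zero for $i$, then $|2^{i+1}\phi|<2\pi/3$, and it is zero for $i+1$. Hence $|\phi|<(2\pi/3)2^{-r}$, and (2.7) gives

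$$|f(z)-f(\bar z)|\le\sqrt2\,|\phi|+O^*(\delta)\le3\cdot2^{-r}.$$

Halving the gap requires a decrease of more than $1/2$. This proves the remaining statements. ∎

The barrier method has no such difficulty. For (1.1), the function $-\sum\ln g_i$ is a self-concordant barrier with parameter $m$. Suppose $R$ contains a ball of radius $r_1$ about the starting point and lies in a ball of radius $r_2$. Then the two-stage path-following method of [Nesterov and Nemirovskii 1994, Chapter 3] attains relative accuracy $\epsilon$ in $O(\sqrt m\,\ln(2mr_2/(r_1\epsilon)))$ Newton steps.

At the point given in Lemma 1, $\ln(r_2/r_1)$ is polynomial in $n$. By convexity the same holds at a point a fraction $2^{-n}$ of the way there from $z^0$.

## 3. Linear Constraints

The next theorem shows that an exponential bound for all strategies requires many curved constraints. Its recursion is the one devised for polyhedra in [Kalai 1992] and [Kalai and Kleitman 1992].

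**Theorem 3.** Let $R$ be compact, with independent binding gradients at every point. Let $m_1$ of the $m$ constraints be concave quadratic and the rest linear. Then for all $c$ outside a null set, a solution can be reached from any stationary point in at most

$$2(2n+1)^{m_1+1+\log_2m}$$

elementary moves.

*Proof:* The stationary points are counted first. For a set $W$ of constraints, consider the pairs $(z,u)$ where the constraints of $W$ vanish at $z$ with independent gradients. They form a manifold of dimension $n$. By Sard's theorem, almost every $c$ is a regular value of $(z,u)\mapsto\sum_Wu_i\nabla g_i(z)$ for every $W$. For such $c$, each stationary point is a nonsingular solution of its Lagrange equations.

Fix the set $A$ of binding linear constraints, put $a=n-|A|$, and fix $s$ binding quadratic constraints. Eliminate $A$ and its multipliers. There remain $a$ equations of bidegree at most $(1,1)$ in $(z,u)$, and $s$ equations of bidegree at most $(2,0)$. The two-homogeneous Bézout theorem [Morgan and Sommese 1987] bounds the number of isolated complex solutions by the coefficient of $X^aY^s$ in $(X+Y)^a(2X)^s$. This is $2^s\binom as\le(2n)^s$ (compare [Nie and Ranestad 2009]). Summing over the sets of quadratic constraints gives at most $(2n+1)^{m_1}$ stationary points for each $A$.

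Next, any constraint with a negative multiplier can be released by an elementary move. The implicit function theorem gives a short descent arc which leaves that constraint and keeps the others. Continue by the negative gradient flow of $f$ on the manifold of the binding constraints, adding each constraint that is met. There are at most $n$ additions. The last flow stays in a compact set, so its limit set is connected and consists of stationary points. It is therefore a single point.

Let $R_A$ be the part of $R$ where the linear constraints in $A$ are binding. By convexity, a stationary point of $R_A$ with no negative multiplier outside $A$ minimizes $f$ on $R_A$.

For a set $J$ of linear constraints disjoint from $A$, define the *task* $(A,J)$ as follows. From a stationary point in $R_A$, and without releasing a member of $A$, reach either a minimizer on $R_A$ or a stationary point where a linear constraint outside $A\cup J$ is binding. Let $L(a,b)$ be the least number of moves which always suffices when $n-|A|\le a$ and $|J|\le b$. Then $L(0,b)=0$. By the count above, $L(a,0)\le(2n+1)^{m_1}$.

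Let $a,b\ge1$, and put $b'=\lfloor b/2\rfloor$. Suppose the task cannot be done in $L(a,b')$ moves. Let $J'$ consist of the members of $J$ which bind at some stationary point reachable in at most that many moves. Then $|J'|>b'$, since otherwise the task $(A,J')$ could be done in that many moves and would complete $(A,J)$.

Choose $i\in J'$ for which the minimum of $f$ on $R_{A\cup\{i\}}$ is least. Reach a point where $i$ is binding, and perform the task $(A\cup\{i\},J\setminus\{i\})$. If $(A,J)$ is not yet complete, one more move takes $f$ below that least minimum. No member of $J'$ can bind afterwards. The task $(A,J\setminus J')$ then completes $(A,J)$, and $|J\setminus J'|\le b'$. Thus

$$L(a,b)\le2L(a,b')+L(a-1,b)+1 .$$

Summing over $a$ gives $L(n,b)+1\le2n\,[L(n,b')+1]$. At most $1+\log_2m$ halvings reduce $b$ to zero. Taking $A$ empty and $J$ the set of all linear constraints proves the theorem. ∎

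The problems of Corollary 2 have $m_1=2r+3$. So the number of moves needed by the best strategy can grow like $2^{m_1/2}$, and the exponent in Theorem 3 is right for these problems up to a factor of order $\log n$.

### Linear Programming and the Hirsch Conjecture

Any two vertices of a polytope with $m$ facets in $E^n$ are joined by at most $m^{2+\log_2n}$ edges [Kalai and Kleitman 1992]. The polynomial Hirsch conjecture asks for a polynomial bound.

In Theorem 2 adjacent vertices share at least $k$ binding constraints. The vertices $z^0$ and $z^*$ are connected, but every path of edges between them, monotone or not, has more than $2^r/3$ edges. Thus the polynomial and quasi-polynomial bounds both fail for regular regions defined by convex quadratic constraints. They still fail if one step may cross an entire face of dimension $n-k$, provided $k$ is at least a fixed positive power of $n$.

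## 4. Discussion

Theorem 2 answers McCormick's question in the worst case, for direct methods with feasible iterates. The delay is not caused by a poor choice of the constraint to release. On $\Gamma$ there is never more than one candidate, and between vertices both estimates say to retain every constraint. Nor does it help to ignore the multipliers while holding many constraints binding. If successive iterates always share $k(n)<n$ binding constraints, and $k(n)/\log n\to\infty$, the number of iterations is not polynomial.

The dependence on $k$ is close to the best possible. In any problem, a shortest sequence between two given points whose successive members share $k$ binding constraints uses no set of $k$ constraints twice. If such a sequence exists, it therefore has at most $\binom mk\le m^k$ steps. The case where $k$ grows no faster than $\log n$ is not settled here.

The limits of the results should be noted. They give no lower bound when all constraints are linear. They do not cover methods, such as sequential quadratic programming, whose iterates may leave the constraint surfaces. The proof of Theorem 2(c) is unchanged if constraints may be violated by $\delta^2$ and count as binding when within $\delta^2$ of zero, but this tolerance is exponentially small. The coefficients have polynomial length but vary greatly in magnitude, and the offsets and the vectors $w_j$ come from random choices. Finally, Theorem 3 shows that a short sequence of moves exists without giving an efficient way to find it.
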